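# Optimal Generalization Bounds for Agent Behavior Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms such as search engines learn to predict their agents from a single, dependent log. Tian et al. (2014) described this log by a Markov chain in random environments and proved a uniform convergence bound in which the sample size is divided by a block length, typically the mixing time times a logarithm. We determine the true cost of dependence up to absolute constants. Let $\rho$ bound the relaxation time, $\tau\ge\rho$ the mixing time, and $d$ the pseudo-dimension of the loss class. Uniform convergence, and learning by empirical risk minimization (ERM), have worst-case sample complexity

$$\Theta\Big(\rho\,\frac{d+\log(1/\delta)}{\epsilon^2}+\tau\,\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big).$$

The best learning algorithm has sample complexity

$$\Theta\Big(\big(d+\log(1/\delta)\big)\Big(\frac{\rho}{\epsilon^2}+\tau\Big)\Big).$$

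Thus the mixing time cannot be removed, even under a constant spectral gap, but its cost need not depend on the accuracy. ERM can need $\epsilon^{-1}\log(1/\epsilon)$ times more data than necessary. The upper bounds require neither reversibility nor a stationary start, and the optimal algorithm does not need to know $\rho$ or $\tau$.

## 1 Introduction

Many online services bring together a platform, randomly arriving users, and strategic agents. The platform reports to each agent how well it did, and the agent revises its behavior. Forecasting these revisions from past logs is called *agent behavior prediction* (ABP). Since every record in the log reacts to the previous one, it is not obvious how long the log must be.

### 1.1 Examples of ABP

Advertisers revise bids after seeing click reports, crowd workers revise prices after seeing ratings, and developers revise apps after seeing reviews.

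Such systems have two time scales. The *relaxation time* measures how fast correlations decay in equilibrium. The *mixing time* measures how long the system takes to forget a particular state. They can be far apart. Suppose a bid in $\{0,\dots,J\}$ falls by one unit with probability $1/3$ and rises by one unit with probability $1/6$, whenever possible. Its relaxation time is bounded independently of $J$, while its mixing time is of order $J$.

### 1.2 Generalization Analysis for ABP

For a stationary log of length $T$, a $[0,1]$-valued loss class $\mathcal G$, and a block length $m$ with $2m\mid T$, the main theorem of Tian et al. (2014) bounds the probability of a uniform deviation of size $\epsilon$ by

$$16\,\mathcal N_\infty(\epsilon/16,\mathcal G,T)\exp\Big(-\frac{\epsilon^2T}{256m}\Big)+\frac Tm\beta(m).\tag{1}$$

Here $\mathcal N_\infty$ is a covering number and $\beta$ is the $\beta$-mixing coefficient. For a class of dimension $d$, this gives a sample size of $\tau d/\epsilon^2$ times logarithmic factors. We ask which time scale really governs generalization, and whether ERM makes the best use of the log.

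### 1.3 Related Work

Bound (1) uses the independent blocks of Yu (1994), as do the Rademacher bounds of Mohri and Rostamizadeh (2008). Both divide $T$ by the block length. A multiplicative mixing time is known to be necessary when it is the only parameter (Nagaraj et al. 2020). Banerjee and Alquier (2026) obtain a similar effective sample size for regenerative processes. Ergodicity alone gives uniform convergence for VC classes, with no rate (Adams and Nobel 2010).

For one function, concentration depends only on a spectral gap (Paulin 2015; Jiang, Sun, and Fan 2018). This extends to finite classes and PAC-Bayes bounds (Karagulyan and Alquier 2025). Our lower bounds show that it does not extend to VC classes.

Three works are closest to ours.

- Bertail and Portier (2019), building on Adamczak (2008), give variance-sensitive bounds for VC-type classes. These depend on regeneration tails and carry logarithmic factors in both the leading and the second-order term.
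- Ziemann et al. (2024) move mixing into higher-order terms, with an instance-dependent leading variance. Their result concerns the square loss and weakly sub-Gaussian classes.
- Maurer (2023) obtains an additive dependence on the mixing time, in a bound with a data-dependent complexity term.

So the idea that mixing can be a lower-order cost is not ours. To our knowledge, the two sample complexities in the abstract, their $\tau$-dependent lower bounds at constant relaxation time, and the separation between them are new.

We borrow several tools: the coupling of Berbee (1979), large ghost samples (Devroye 1982; Catoni 2007), chaining on doubly exponential scales (Talagrand 2014), and selection from an empirical cover (Buescher and Kumar 1996; Lugosi and Nobel 1999). We also follow Mendelson (2014) in treating lower deviations separately from upper ones.

### 1.4 Our Results

First, we prove a uniform convergence bound whose leading term contains only the relaxation time and has no logarithmic overhead (Theorem 3.5).

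Second, we prove an $\epsilon$-net theorem for Markov chains in which the mixing time is not multiplied by any function of $\epsilon$ (Theorem 3.7). It leads to an algorithm that improves on ERM (Theorem 3.8).

Third, we prove matching lower bounds for uniform convergence, for ERM with any tie-breaking rule, and for arbitrary algorithms (Theorem 4.1).

## 2 Agent Behavior Prediction

This section recalls the model and introduces the parameters of our bounds. Throughout, $C$ and $c$ denote positive absolute constants, $\epsilon,\delta\in(0,1/2]$, and $L=\log(1/\delta)$.

### 2.1 Agent Behaviors: Two Time Scales

There are $N$ agents, with finite behavior space $\mathbb B$ and finite feedback space $\mathbb H$. In round $t$, the joint behavior $b_t\in\mathbb B^N$ and an i.i.d. user factor $u_t$ determine the feedback $h_t=\eta(u_t,b_t)$. Then $b_{t+1}$ is drawn from $M_{h_t}(b_t,\cdot)$. As Tian et al. observed, $z_t=(h_t,b_t,b_{t+1})$ is a time-homogeneous Markov chain. Let $M$ be its transition matrix and $\pi$ its stationary law, and put

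$$t_{\rm mix}=\min\{m\ge1:\ \max_z\|M^m(z,\cdot)-\pi\|_{TV}\le\tfrac14\},$$

$$t_{\rm rel}=\min\{m\ge1:\ \|M^mg\|_{L_2(\pi)}\le\tfrac12\|g\|_{L_2(\pi)}\text{ whenever }\pi g=0\}.$$

Up to constants, $t_{\rm rel}$ is the inverse of Paulin's pseudo-spectral gap. For integers $\rho\le\tau$, a **$(\rho,\tau)$-system** is one with $t_{\rm rel}\le\rho$ and $t_{\rm mix}\le\tau$. Requiring $\rho\le\tau$ loses only a constant, since Riesz–Thorin interpolation gives $t_{\rm rel}\le4t_{\rm mix}$. Both times are finite under the assumptions of Tian et al. We also allow transient states.

We use the standard bound (Levin and Peres 2017, Chapter 4)

$$\max_z\|M^m(z,\cdot)-\pi\|_{TV}\le2^{-\lfloor m/\tau\rfloor}.\tag{2}$$

We write $\beta(m)=\sum_z\pi(z)\|M^m(z,\cdot)-\pi\|_{TV}$, which is nonincreasing in $m$.

### 2.2 Learning a Behavior Model

Let $\mathcal F$ be a class of models $f:\mathbb H^N\times\mathbb B^N\to\mathbb B^N$, and let $l$ be a loss rescaled to $[0,1]$. We identify $f$ with $g(h,b,b')=l(f(h,b),b')$ and write $\mathcal G$ for the resulting loss class.

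The empirical risk is $P_Tg=\frac1T\sum_{t=1}^Tg(z_t)$, the expected risk is $\pi g$, and the excess risk is $\pi g-\inf_{g'\in\mathcal G}\pi g'$. An ERM algorithm returns a minimizer of $P_Tg$. Its excess risk is at most $2\Delta_T$, where

$$\Delta_T=\sup_{g\in\mathcal G}|P_Tg-\pi g|.$$

For a class $\Phi$, let $\mathcal N_1(s,\Phi)$ be its largest covering number at radius $s$ in $L_1(Q)$, over all probability measures $Q$. Let $\mathcal N_\infty(s,\Phi,n)$ be its largest covering number in the maximum norm on $n$ points. An *$s$-packing* is a maximal subset with pairwise distances greater than $s$. It is also an $s$-cover.

We say that $\mathcal G$ has **dimension at most $d$**, where $d\ge1$, if for every $Q$ and $s\in(0,1]$ its $s$-packings in $L_1(Q)$ have at most $(30/s)^d$ elements. Pseudo-dimension $d$, and hence VC dimension $d$, implies this through the packing bound $e(d+1)(2e/s)^d$ of Haussler (1995). The class $\mathcal D=\{|g-g'|:g,g'\in\mathcal G\}$ then satisfies

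$$\mathcal N_1(s,\mathcal D)\le(60/s)^{2d}.\tag{3}$$

## 3 Generalization Bounds for ABP

Our upper bounds are Theorems 3.5 and 3.8. We reach them in four steps: (1) we transfer exponential moments from one function to a whole class on independent blocks; (2) we control finite sets of models using only $\rho$; (3) we bound upper deviations over $\mathcal D$; (4) we bound lower deviations over $\mathcal D$. The proofs apply to every finite Markov chain with $t_{\rm rel}\le\rho$ and $t_{\rm mix}\le\tau$. Table 1 collects the notation.

### 3.1 Constructing Independent Blocks

A *window* is a set of $m$ consecutive rounds. A *stationary block* $W$ is a path of $m$ states started from $\pi$, and $\phi(W)$ denotes the sum of $\phi$ along it.

**Lemma 3.1.** *Let $I_1,\dots,I_n$ be windows. Suppose $I_1$ begins after round $m$, and each later window begins at least $m$ rounds after its predecessor ends. On an extended probability space there are i.i.d. stationary blocks $W_1,\dots,W_n$ whose mismatch indicators $\xi_j=\mathbf 1\{W_j\ne(z_t)_{t\in I_j}\}$ satisfy*

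$$P(\xi_j=1\mid\xi_1,\dots,\xi_{j-1})\le2^{-\lfloor m/\tau\rfloor}.$$

*If $z_1\sim\pi$, then also $P(\xi_j=1)\le\beta(m)$.*

**Proof.** Suppose we have generated $W_1,\dots,W_{j-1}$ and the chain up to the end of $I_{j-1}$ (only $z_1$ if $j=1$). Let $z$ be the last state generated. The conditional law of $(z_t)_{t\in I_j}$ is within $\|M^m(z,\cdot)-\pi\|_{TV}$ of the law of a stationary block. Draw it together with $W_j$ from a maximal coupling, and fill in the skipped rounds from their conditional law.

The conditional law of $W_j$ does not depend on the past, so the blocks are i.i.d. The first bound follows from (2), and the second by averaging over $z\sim\pi$. ∎

**Lemma 3.2.** *Let $W_1,\dots,W_n$ be i.i.d. stationary blocks and $\Phi$ a class of $[0,1]$-valued functions. For $\theta\in\mathbb R$, $s>0$ and an integer $K\ge1$,*

$$E\sup_{\phi\in\Phi}\prod_{j=1}^n\frac{e^{\theta\phi(W_j)}}{Ee^{\theta\phi(W)}+e^{\theta\phi(W_j)}/K}\le\mathcal N e^{2|\theta|snm},$$

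*where $\mathcal N=\min\{\mathcal N_1(s/K,\Phi),\ \mathcal N_\infty(s,\Phi,Knm)\}$.*

**Proof.** Extend $W_{j,1}=W_j$ to an i.i.d. array $(W_{j,i})_{j\le n,\,i\le K}$. For $\kappa\in[K]^n$, set

$$\Lambda(\phi,\kappa)=\prod_{j=1}^n\frac{e^{\theta\phi(W_{j,\kappa_j})}}{K^{-1}\sum_ie^{\theta\phi(W_{j,i})}}.$$

Condition on the first column. By independence of the rows and Jensen's inequality for $1/x$, the conditional mean of $\Lambda(\phi,(1,\dots,1))$ is at least the product in the statement. The left side is therefore at most $E\sup_\phi\Lambda(\phi,(1,\dots,1))$. By exchangeability within rows, this equals $E\sup_\phi\Lambda(\phi,\kappa)$ for an independent uniform $\kappa$.

Now fix the array, which contains $Knm$ states. Either kind of cover gives at most $\mathcal N$ centers such that each $\phi$ has a center $\phi'$ with

$$\sum_j\max_i|\phi(W_{j,i})-\phi'(W_{j,i})|\le snm.$$

Then $\Lambda(\phi,\kappa)\le e^{2|\theta|snm}\Lambda(\phi',\kappa)$ for all $\kappa$. Since $E_\kappa\Lambda(\phi',\kappa)=1$, summing over the centers finishes the proof. ∎

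### 3.2 Convergence Bound

The next inequality is known up to constants (Paulin 2015; Jiang, Sun, and Fan 2018). We include a short proof of the form we need.

**Proposition 3.3 (Bernstein Inequality).** *Let $z_1\sim\pi$, $|g|\le1$ and $\operatorname{Var}_\pi g\le\sigma^2$. For $|\theta|\le1/(8\rho)$,*

$$E\exp\big(\theta T(P_Tg-\pi g)\big)\le\exp(7\rho\theta^2\sigma^2T).\tag{4}$$

*Consequently, with probability at least $1-2e^{-\lambda}$,*

$$|P_Tg-\pi g|\le6\sigma\sqrt{\rho\lambda/T}+8\rho\lambda/T.\tag{5}$$

**Proof.** Put $\bar g=g-\pi g$ and let $|\alpha|\le1/8$, so that $|\alpha\bar g|\le1/4$. Define $v_0=1$ and $v_{k+1}=M^\rho(e^{\alpha\bar g}v_k)$. Let $a_k=\pi v_k$ and $c_k=\|v_k-a_k\|_{L_2(\pi)}$. Thus $a_k$ is the exponential moment, at $\alpha$, of the sum of $\bar g$ over $k$ rounds spaced $\rho$ apart.

For $|y|\le1/4$ we have $e^y\le1+y+y^2$, $|e^y-1|\le2|y|$ and $e^y\le4/3$. Cauchy–Schwarz and the definition of $\rho$ give

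$$a_{k+1}\le(1+\alpha^2\sigma^2)a_k+2|\alpha|\sigma c_k,$$

$$c_{k+1}\le\tfrac12\|e^{\alpha\bar g}v_k-a_k\|_{L_2(\pi)}\le|\alpha|\sigma a_k+\tfrac23c_k.$$

So $a_k+6|\alpha|\sigma c_k$ grows by a factor of at most $1+7\alpha^2\sigma^2$ per step, and $a_k\le e^{7k\alpha^2\sigma^2}$. Hölder's inequality over the $\rho$ residue classes of rounds, with $\alpha=\rho\theta$, gives (4). Markov's inequality with $|\theta|=\min\{1/(8\rho),\sqrt{\lambda/(7\rho\sigma^2T)}\}$ gives (5). ∎

If $0\le\phi\le1$, then $\operatorname{Var}_\pi\phi\le\pi\phi$. For a stationary block, (4) therefore yields

$$Ee^{\theta\phi(W)}\le e^{2\theta m\pi\phi}\quad\Big(0\le\theta\le\frac1{8\rho}\Big),\qquad Ee^{-\theta\phi(W)}\le e^{-\theta m\pi\phi/2}\quad\Big(0\le\theta\le\frac1{14\rho}\Big).\tag{6}$$

**Lemma 3.4.** *Let $z_1\sim\pi$, let $\mathcal G$ have dimension at most $d$, and fix a finite set $\mathcal A\subseteq\mathcal G$. With probability at least $1-e^{-\lambda}$,*

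$$\max_{g\in\mathcal A}|P_Tg-\pi g|\le C\sqrt{\frac{\rho(d+\lambda)}T}+C\,\frac{\rho(\log|\mathcal A|+d+\lambda)}T.$$

**Proof.** Put $D=d+\lambda$, and let $J\ge1$ be the least integer with $2^JD\ge\log|\mathcal A|$. For $0\le j<J$, let $\mathcal A_j$ be an $s_j$-packing of $\mathcal G$ in $L_1(\pi)$, where $s_j=e^{-2^j}$. Let $\mathcal A_J=\mathcal A$. Then $\log|\mathcal A_j|\le5\cdot2^jD$ for all $j$.

For $g\in\mathcal A$, let $g_j$ be a nearest element of $\mathcal A_j$, with $g_J=g$. Write $g=g_0+\sum_{j=1}^J(g_j-g_{j-1})$. There are at most $\exp(10\cdot2^jD)$ possible terms at level $j$. Their variances are at most $1$ for $j=0$, and at most $2s_{j-1}$ for $j\ge1$.

Apply (5) to each term with $12\cdot2^jD$ in place of $\lambda$. The total failure probability is at most $2\sum_{j\ge0}e^{-2^{j+1}D}\le e^{-\lambda}$. Adding the deviations proves the claim, because $\sum_{j\ge1}\sqrt{2^js_{j-1}}\le C$ and $2^JD\le2\max\{D,\log|\mathcal A|\}$. ∎

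### 3.3 Uniform Convergence Bound

**Theorem 3.5 (Uniform Convergence).** *Consider a $(\rho,\tau)$-system.*

*(a) Let $\mathcal G$ have dimension at most $d$. For every initial law, with probability at least $1-\delta$,*

$$\Delta_T\le C\sqrt{\frac{\rho(d+L)}T}+C\,\frac\tau T\Big(d\log\Big(2+\frac T{\tau d}\Big)+L\Big).$$

*Moreover, $P(\Delta_T>\epsilon)\le\delta$ whenever $T\ge C\,T_{\rm uc}$, where*

$$T_{\rm uc}=\frac{\rho(d+L)}{\epsilon^2}+\frac{\tau(d\log(1/\epsilon)+L)}\epsilon.$$

*(b) Let $\mathcal G$ be arbitrary and $z_1\sim\pi$. For $r\in(0,1/2]$ and an integer $m\ge\rho$, put $H=L+\log\mathcal N_\infty(r/4,\mathcal G,\lceil2/r\rceil T)$. With probability at least $1-\delta-\beta(m)/r$,*

$$\Delta_T\le C\Big(r+\sqrt{\frac{\rho H}T}+\frac{mH}T\Big).$$

The proof controls a packing of $\mathcal G$ by Section 3.2, and the distance to that packing by the next lemma.

Cut the log into consecutive windows of length $m$. Discard the first window and any incomplete last one. Apply Lemma 3.1 separately to the odd and to the even remaining windows, taking the two couplings conditionally independent given the chain. Let $\Xi$ be the total number of rounds in mismatched windows.

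**Lemma 3.6.** *Let $r\in(0,1/2]$ and $\frac1{8m}\le\theta\le\frac1{8\rho}$, and let $K\ge e^{\theta m}/r$ be an integer. Put $\mathcal N=\min\{\mathcal N_1(r/K,\mathcal D),\mathcal N_\infty(r,\mathcal D,KT)\}$. With probability at least $1-2e^{-\lambda}$, every $\phi\in\mathcal D$ satisfies*

$$P_T\phi\le2\pi\phi+10r+\frac{2(\log\mathcal N+\lambda)}{\theta T}+\frac{2m+\Xi}T.$$

**Proof.** Consider one of the two families, with $n$ windows. By (6), each denominator in Lemma 3.2 is at most $e^{2\theta m\pi\phi}+r\le e^{2\theta m\pi\phi+r}$. Apply that lemma with $s=r$, followed by Markov's inequality. With probability at least $1-e^{-\lambda}$, for all $\phi$,

$$\theta\sum_j\phi(W_j)\le2\theta nm\,\pi\phi+nr+2\theta rnm+\log\mathcal N+\lambda.$$

Divide by $\theta$, use $nr/\theta\le8rnm$, and add the two families. The discarded and mismatched rounds contribute at most $2m+\Xi$. ∎

**Proof of Theorem 3.5.** Let $\mathcal A$ be an $r$-packing of $\mathcal G$ in $L_1(\pi)$. Then

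$$\Delta_T\le\max_{g\in\mathcal A}|P_Tg-\pi g|+r+\sup\{P_T\phi:\phi\in\mathcal D,\ \pi\phi\le r\}.\tag{7}$$

Put $\lambda=\log(6/\delta)$.

(a) First let $z_1\sim\pi$. For an integer $k\ge1$, take

$$r=2^{-k},\qquad m=2k\tau,\qquad\theta=\frac1{8\tau},\qquad K=r^{-2}.$$

Since $e^{\theta m}=e^{k/4}\le1/r$, Lemma 3.6 applies. By (3), $\log\mathcal N\le Cdk$.

Each conditional mismatch probability is at most $r^2$. A family of $n$ windows thus satisfies $E\exp(\theta m\sum_j\xi_j)\le(1+r)^n$. By Markov's inequality, $\Xi\le8rT+16\tau\lambda$ with probability at least $1-2e^{-\lambda}$.

Combining this with (7), Lemma 3.6 and Lemma 3.4, we obtain with probability at least $1-5e^{-\lambda}$

$$\Delta_T\le C\Big(r+\sqrt{\frac{\rho(d+L)}T}+\frac{\tau(d\log(1/r)+L)}T\Big).\tag{8}$$

By (2), a chain with any initial law can be coupled to agree with a stationary one after round $\tau\lceil2\lambda\rceil$, except with probability $e^{-\lambda}$. This changes $\Delta_T$ by at most $\tau\lceil2\lambda\rceil/T$. So (8) holds in general with probability at least $1-\delta$.

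For the first claim, take $r$ within a factor two of $\min\{1/2,\tau d/T\}$. For the second, take $r$ within a factor two of a small constant multiple of $\epsilon$.

(b) The claim is trivial unless $H\le T/2$. Let $K=\lceil2/r\rceil$ and $n_0=\mathcal N_\infty(r/4,\mathcal G,KT)$.

We first show that $|\mathcal A|\le n_0$. Otherwise choose $n_0+1$ of its elements. Each pair differs by more than $r/2$ on a set of $\pi$-measure at least $r/2$. The probability that $KT$ independent draws from $\pi$ miss one of these sets is at most $n_0^2e^{-T}<1$. Hence there are $KT$ points on which an $r/4$-cover needs $n_0+1$ centers, a contradiction.

Now bound the first term of (7) by (5) and a union bound. For the last term, use Lemma 3.6 with $\theta=1/(8m)$, noting that $\mathcal N\le n_0^2$. Finally, $E\Xi\le\beta(m)T$ gives $P(\Xi>rT)\le\beta(m)/r$. ∎

**Remark.** Part (b) can be compared directly with (1). Bound (1) asks for a sample size of order $mH/\epsilon^2$ and pays $(T/m)\beta(m)$ in probability. Part (b) asks for order $\rho H/\epsilon^2+mH/\epsilon$ and pays $O(\beta(m)/\epsilon)$. Its covering number is taken on $O(T/\epsilon)$ points instead of $T$.

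### 3.4 Learning Bound

The term $\tau/\epsilon$ in $T_{\rm uc}$ arises because the log can spend a long time in a set of small measure. It is much harder for the log to avoid a set of large measure. The following extension of the $\epsilon$-net theorem of Haussler and Welzl (1987) makes this precise.

**Theorem 3.7 ($\epsilon$-Net Theorem).** *Let $\Phi$ be a class of $[0,1]$-valued functions with $\mathcal N_1(s,\Phi)\le(60/s)^{2d}$ for all $s\in(0,1]$. Consider a $(\rho,\tau)$-system with any initial law, and let*

$$T\ge C\Big(\tau(d+L)+\frac{\rho(d\log(1/\epsilon)+L)}\epsilon\Big).$$

*With probability at least $1-\delta$, every $\phi\in\Phi$ with $\pi\phi\ge\epsilon$ has $P_T\phi>\epsilon/64$.*

**Proof.** Set

$$D=d+L,\quad K=\lceil4096\,\epsilon^{-d/D}\rceil,\quad q=\lceil28D\rceil,\quad m=\Big\lfloor\frac T{4q}\Big\rfloor,\quad\theta=\frac{2\log K}{\epsilon m}.$$

We have $\log K\le10+(d/D)\log(1/\epsilon)$. So the hypothesis on $T$ ensures $m\ge4\tau$ and $\theta\le1/(14\rho)$. Also $T\le8qm$.

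Apply Lemma 3.1 to the $2q$ even-numbered windows among the first $4q$. The probability that at least $q$ of them are mismatched is at most $\binom{2q}q16^{-q}\le4^{-q}$. Outside this event, failure of the conclusion yields a set $J\subset[2q]$ of size $q$ such that

$$\text{some }\phi\in\Phi\text{ has }\ \pi\phi\ge\epsilon\ \text{ and }\ \sum_{j\in J}\phi(W_j)\le\frac{\epsilon qm}8.\tag{9}$$

Fix $J$, and apply Lemma 3.2 to $(W_j)_{j\in J}$ with parameter $-\theta$ and $s=\epsilon/16$. Its right side is at most $K^{6D}K^{q/4}$, because $(960K/\epsilon)^{2d}\le K^{4d}\epsilon^{-2d}\le K^{6D}$.

For $\phi$ as in (9), inequality (6) gives $Ee^{-\theta\phi(W)}\le1/K$. Each denominator is then at most $2/K$, and the product is at least $(K/2)^qK^{-q/4}$. By Markov's inequality, (9) has probability at most $K^{6D}(2/\sqrt K)^q$.

There are at most $4^q$ sets $J$, and $8/\sqrt K\le K^{-1/4}$. The total failure probability is therefore at most $4^{-q}+K^{6D-q/4}\le4^{-q}+K^{-D}\le\delta$. ∎

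We now describe the algorithm, a version of the estimator of Buescher and Kumar (1996). Let $n=\lfloor T/3\rfloor$.

1. Choose an $\epsilon/256$-packing $\mathcal A$ of $\mathcal G$ for the distance $P_n|g-g'|$, using only the first $n$ rounds.
2. Return an element $\hat g\in\mathcal A$ with the smallest empirical risk on the last $n$ rounds.

**Theorem 3.8 (Optimal Learning).** *Let $\mathcal G$ have dimension at most $d$, and put*

$$T_{\rm opt}=(d+L)\Big(\frac\rho{\epsilon^2}+\tau\Big).$$

*If $T\ge C\,T_{\rm opt}$, then in every $(\rho,\tau)$-system and for every initial law, $\hat g$ has excess risk at most $\epsilon$ with probability at least $1-\delta$.*

**Proof.** Apply Theorem 3.7 to $\mathcal D$ and the first $n$ rounds, with parameters $\epsilon/4$ and $\delta/3$. Every $g\in\mathcal G$ has some $g'\in\mathcal A$ with $P_n|g-g'|\le\epsilon/256$. With probability at least $1-\delta/3$, all such pairs satisfy $\pi|g-g'|<\epsilon/4$.

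Condition on the first $n$ rounds. The set $\mathcal A$ is now fixed, and $\log|\mathcal A|\le Cd\log(1/\epsilon)$. By (2), the law of the last $n$ rounds is within $2^{-\lfloor n/\tau\rfloor}\le\delta/3$ of the stationary one. By Lemma 3.4, with conditional probability at least $1-2\delta/3$, these rounds estimate every risk in $\mathcal A$ to within $\epsilon/4$. On both events the excess risk is at most $3\epsilon/4$. ∎

## 4 Lower Bounds for ABP

We now show that neither $T_{\rm uc}$ nor $T_{\rm opt}$ can be improved. An *algorithm* is any possibly randomized map from logs to $\mathcal F$. It may know all the parameters.

**Theorem 4.1.** *There is $c>0$ such that the following holds for all integers $d\ge5$ and $\tau\ge\rho\ge3$, and all $\epsilon,\delta\in(0,c]$.*

*(a) If $1\le T\le c\,T_{\rm opt}$, there is an ABP problem with a $\{0,1\}$-valued loss class of VC dimension at most $d$ on which every algorithm fails. That is, in some stationary $(\rho,\tau)$-system, its excess risk exceeds $\epsilon$ with probability greater than $\delta$.*

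*(b) If $1\le T\le c\,T_{\rm uc}$, the same holds for every ERM algorithm. In particular, $P(\Delta_T>\epsilon/2)>\delta$ in some such system.*

We first embed binary classification in ABP, and then prove one lemma for each term. In each lemma, $c$ is a sufficiently small absolute constant.

### 4.1 Embedding Classification

Let $w_t=(x_t,y_t)$ be a stationary Markov chain on a finite set $X\times\{0,1\}$, with transition matrix $Q$. Take one agent, constant feedback, and $b_t=(x_t,y_t,y_{t-1})$. A classifier $\chi:X\to\{0,1\}$ defines a model that predicts $\chi(x_t)$ for the last coordinate of $b_{t+1}$. The loss checks only this coordinate, so it equals $\mathbf 1\{\chi(x_t)\ne y_t\}$. The loss class has the same VC dimension as the class of classifiers, and the log is determined by $w_0,\dots,w_{T+1}$.

The state $z_{t+2}$ is a function of $(w_{t+1},w_{t+2},w_{t+3})$. Hence $M^{j+2}g(z_t)=Q^j\tilde g(w_{t+1})$, where $\tilde g(w)=E[g(z_{t+2})\mid w_{t+1}=w]$. It follows that the two times of $M$ exceed those of $Q$ by at most $2$.

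**Lemma 4.2.** *If $T\le c\rho(d+L)/\epsilon^2$, every algorithm fails on some class of VC dimension $d$.*

**Proof.** Take all classifiers on $X=[d]$. Learning this class agnostically from i.i.d. data, with accuracy $\epsilon$ and confidence $1-2\delta$, requires $\Omega((d+L)/\epsilon^2)$ examples for small $\epsilon,\delta$ (Anthony and Bartlett 1999, Theorem 5.2). That proof averages over distributions, so it covers randomized learners.

Given a law $\mu$ on $X\times\{0,1\}$, let $w_t$ be redrawn from $\mu$ with probability $p=\min\{1,6/\rho\}$ and stay fixed otherwise. Since $(1-p)^{\rho-2}\le1/4$, this gives a $(\rho,\tau)$-system.

The log can be simulated from $1+\operatorname{Bin}(T+1,p)$ independent examples. With probability at least $1-\delta$, this number is at most $1+2p(T+1)+L\le1+24T/\rho+L$. An algorithm that fails in none of these systems would thus contradict the i.i.d. lower bound. ∎

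### 4.2 Walks on Graphs of Large Girth

For the remaining two lemmas, assume $\tau\ge8$. Put $R=T+1$, $p=4/\tau$ and $k=\lfloor(d-3)/2\rfloor$, so that $k\ge d/6$.

Lubotzky, Phillips, and Sarnak (1988) construct connected, non-bipartite, $18$-regular graphs of arbitrarily large girth whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{17}<9$. Choose one with girth above $20R$. Take its vertex set $V$ so large that at most a fraction $\nu=\epsilon/(4d^2)$ of $V$ lies within distance $4R$ of any given vertex.

Let $v_t$ be the stationary chain that *resets* to a uniform vertex with probability $p$, and otherwise moves to a uniform neighbor. Its relaxation time is $1$. Its mixing time is at most $\tau-2$, since $(1-p)^{\tau-2}\le1/4$. After the embedding it therefore gives a $(3,\tau)$-system, and hence a $(\rho,\tau)$-system.

A *ball* always has radius $R$. A tuple of balls is *scattered* if its centers are pairwise more than $4R$ apart.

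The resets cut the path into *runs*, and each run stays in the ball around its first vertex. Given the reset times, these first vertices are independent and uniform, and every $v_t$ is uniform. So the balls of any $k$ or fewer runs, chosen from the reset times alone, are scattered with conditional probability at least $1-k^2\nu\ge3/4$.

We need a form of the well-known fact that balls in a tree cannot shatter three points.

**Lemma 4.3.** *Three distinct vertices of a ball can be named $o_1,o_2,o_3$ so that the following holds. If the union of a scattered tuple contains $o_2$ and $o_3$, then a single ball of the tuple contains all three.*

**Proof.** The vertices within distance $5R$ of the center of the given ball induce a tree. This tree contains all geodesics among the three vertices, and from them to the center of any ball containing one of them. Let $o$ be the median of the three vertices, and let $o_1$ be the one nearest to $o$.

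Since $o_2$ and $o_3$ are at most $2R$ apart, they lie in the same ball of the tuple, say with center $v$. The path from $v$ to one of them, say $o_2$, passes through $o$. Hence

$$\operatorname{dist}(v,o_1)\le\operatorname{dist}(v,o)+\operatorname{dist}(o,o_2)=\operatorname{dist}(v,o_2)\le R.\qquad∎$$

### 4.3 Lower Bound for ERM

**Lemma 4.4.** *If $T\le c\tau(d\log(1/\epsilon)+L)/\epsilon$, there is a single class of VC dimension at most $d$ and a single system on which every ERM algorithm fails.*

**Proof.** Let $x_t=v_t$ and $y_t=0$. Fix $A\subset V$ with density in $[2\epsilon,3\epsilon]$. The class consists of $\mathbf 1_{V\setminus A}$ and of all $\mathbf 1_{V\setminus U}$, where $U$ is a scattered union of at most $k$ balls.

A set shattered by these unions lies in one of them. By Lemma 4.3, it has at most two points in each ball. Adding one classifier raises the VC dimension by at most one, so the dimension is at most $2k+1\le d$.

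The classifier $\mathbf 1_{V\setminus A}$ has risk at most $1-2\epsilon$. Every other classifier has risk at least $1-k\nu>1-\epsilon$, and hence excess risk above $\epsilon$.

Let $\mathcal E$ be the event that the $k$ longest runs in rounds $1,\dots,T$ (all runs, if there are fewer) cover at least $12\epsilon T$ rounds. Condition on reset times in $\mathcal E$. With probability at least $3/4$, the balls of these runs are scattered, so some $\mathbf 1_{V\setminus U}$ has empirical risk at most $1-12\epsilon$. By Markov's inequality, with probability at least $3/4$, the empirical risk of $\mathbf 1_{V\setminus A}$ exceeds $1-12\epsilon$. Thus ERM has excess risk above $\epsilon$ with probability at least $P(\mathcal E)/2$.

It remains to show that $P(\mathcal E)>2\delta$. We use $1-p\ge e^{-8/\tau}$. One of two cases holds.

*Case 1: $T\le2c\tau L/\epsilon$.* The first run alone is long enough with probability at least $e^{-96\epsilon T/\tau}\ge\sqrt\delta>2\delta$.

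*Case 2: $T\le2c\tau d\log(1/\epsilon)/\epsilon$.* If $12\epsilon T\le k$, then $\mathcal E$ always holds. Otherwise let $\ell=\lceil12\epsilon T/k\rceil\le24\epsilon T/k$. There are at least $k/(48\epsilon)$ disjoint windows of length $\ell$. Independently, each has no internal reset with probability at least $e^{-96\epsilon T/(k\tau)}\ge\sqrt\epsilon$.

The expected number of such windows is at least $k/(48\sqrt\epsilon)\ge8k$. By Chebyshev's inequality, there are at least $k$ of them with probability at least $1/2>2\delta$. Any $k$ of them lie in at most $k$ runs and cover $k\ell\ge12\epsilon T$ rounds, so $\mathcal E$ holds. ∎

### 4.4 Lower Bound for All Algorithms

**Lemma 4.5.** *If $T\le c\tau(d+L)$, there is a class of VC dimension at most $d$ with the following property. For every algorithm there is a system in which some classifier has zero risk, but the algorithm has risk above $1/5$ with probability greater than $\delta$.*

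**Proof.** *Construction.* Let $\mathcal S$ be the set of ordered scattered tuples of between $1$ and $k+1$ balls. For $e\in\mathcal S$, let $U_e$ be the union of its balls and $B_e$ its first ball. For $a\in\{0,1\}^{\mathcal S}$ and $v\in V$, define

$$s_a(v)=(a_e)_{e:\,v\notin U_e},\qquad y_a(v)=\sum_{e:\,v\in B_e}a_e\pmod2.$$

Thus a vertex displays every bit of $a$ except the bits of the tuples that cover it.

Let $X$ consist of the pairs $(v,s_a(v))$, over all $v$ and $a$. Define $\chi_a(v,s)=y_a(v)$ if $s=s_a(v)$, and $\chi_a(v,s)=0$ otherwise.

In system $a$, from any state, the vertex moves as in Section 4.2 to some $v'$. The new state has $x=(v',s_a(v'))$ and $y=y_a(v')$. This chain has the same two times as $v_t$, and $\chi_a$ has zero risk.

*Dimension.* Suppose that $\{\chi_a\}$ shatters a set $S$ of $2k+4$ points. Choose $a$ with $\chi_a=1$ on $S$. The points of $S$ then have the form $(v,s_a(v))$, and we identify them with their vertices.

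For another index $a'$, let $F=\{e:a_e\ne a'_e\}$. For $v\in S$, we have $\chi_{a'}(v)=1$ exactly when

$$v\in U_e\text{ for all }e\in F,\quad\text{and}\quad|\{e\in F:v\in B_e\}|\text{ is even}.\tag{10}$$

Some $\chi_{a'}$ vanishes at exactly one point of $S$. Its set $F$ is nonempty, so $2k+3$ points of $S$ lie in a single $U_e$. Three of them share a ball; name them as in Lemma 4.3.

Now take any $a'$ for which (10) holds at $o_2$ and $o_3$. For each $e\in F$, all three vertices lie in the same ball of $e$. The balls of $e$ are disjoint, so (10) also holds at $o_1$. This contradicts shattering. The VC dimension is therefore at most $2k+3\le d$.

*Indistinguishability.* Draw $a$ uniformly. Let $\mathcal E$ be the event that $v_0,\dots,v_{T+1}$ has at most $k$ runs and that their balls are scattered. Condition on a vertex path and reset times in $\mathcal E$, and on the randomness of the algorithm. The index $a$ is still uniform.

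At least a fraction $1-k\nu\ge4/5$ of the vertices $v$ are more than $4R$ away from the first vertex of every run. For such a $v$, let $e\in\mathcal S$ consist of the ball around $v$, followed by the balls of the runs. Flip the bit $a_e$.

- Every observed vertex lies in $U_e\setminus B_e$, so the log is unchanged.
- Since $v\in B_e$, the test point $(v,s_a(v))$ is unchanged, but its label flips.

So the output misclassifies this test point for exactly half of the indices $a$. Its mean risk is at least $2/5$, and therefore its risk exceeds $1/5$ with conditional probability at least $1/4$.

The overall probability of risk above $1/5$ is thus at least

$$\tfrac14P(\mathcal E)\ge\tfrac16P\big(\operatorname{Bin}(T+1,p)<k\big).$$

If $T\le2c\tau d$, the binomial has mean at most $8T/\tau\le k/2$, and this bound is at least $1/12>\delta$. Otherwise $T\le2c\tau L$, and the bound is at least $\frac16e^{-16T/\tau}\ge\sqrt\delta/6>\delta$. Some fixed $a$ attains at least the average. ∎

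**Proof of Theorem 4.1.** Each of $T_{\rm opt}$ and $T_{\rm uc}$ is the sum of $\rho(d+L)/\epsilon^2$ and a term containing $\tau$. If the first term is the larger one, or if $\tau<8$, the sum is at most a constant times the first term, and Lemma 4.2 applies. Otherwise Lemma 4.5 gives (a) and Lemma 4.4 gives (b). The last claim holds because the excess risk of ERM is at most $2\Delta_T$. ∎

**Remark.** Lemmas 4.2 and 4.5 allow the output to be any classifier on $X$. So $T_{\rm opt}$ is also the sample complexity of improper binary classification from a Markov trajectory.

**Corollary 4.6.** *In the range of Theorem 4.1, the worst-case sample complexity is $\Theta(T_{\rm uc})$ for uniform convergence and for ERM, and $\Theta(T_{\rm opt})$ for the best algorithm. If $\tau\ge\rho/\epsilon^2$ and $\delta$ is fixed, their ratio is $\Theta(\epsilon^{-1}\log(1/\epsilon))$.*

## 5 Conclusion and Future Work

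We have determined, up to absolute constants, how long a behavior log must be in terms of dimension, accuracy, confidence, relaxation time and mixing time. Accuracy is paid for in relaxation times. Beyond that, $O(d+\log(1/\delta))$ mixing times suffice and can be necessary, although ERM may need many more.

Two questions remain. Our algorithm builds a packing that can be exponentially large in $d$, and we do not know when it can be made efficient. Our lower bounds are worst-case and use very large behavior spaces, so particular mechanisms may admit better bounds.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $z_t$, $M$, $\pi$ | The chain $(h_t,b_t,b_{t+1})$, its transition matrix and stationary law |
| $\rho$, $\tau$ | Upper bounds on the relaxation and mixing times |
| $\mathcal G$, $\mathcal D$, $d$ | Loss class, its absolute differences, and its dimension |
| $P_Tg$, $\pi g$, $\Delta_T$ | Empirical risk, expected risk, and their largest gap |
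| $\mathcal N_1$, $\mathcal N_\infty$ | Uniform covering numbers |
| $W$, $\phi(W)$ | A stationary block and the sum of $\phi$ along it |
| $L$ | $\log(1/\delta)$ |
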